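\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\operatorname*{\mathbb{E}}}
\newcommand{\KL}{\operatorname{\mathbf{KL}}}
\newcommand{\er}{\mathcal{R}}
\newcommand{\her}{\widehat{\mathcal{R}}}
\newcommand{\ter}{\widetilde{\mathcal{R}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\q}{\mathcal{Q}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\prior}{\mathfrak{P}}
\newcommand{\post}{\mathfrak{Q}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}\quad}

\title{PAC-Bayes Bounds for Unlabeled Clients:\\ One Integral Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

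\begin{document}
\maketitle

\begin{abstract}
Transductive multi-task learning asks for good models on a collection of tasks
of which only a random subset has labels. Zakerinia, Scott and Lampert (2025)
gave a PAC-Bayesian bound for this problem and based a personalized federated
learning method on it. Their proof joins two different arguments: a union bound
over a grid of Chernoff parameters, and an imported transductive theorem that
rests on estimates of hypergeometric probabilities. We replace both by one short
lemma, proved by integrating over the unit interval. The resulting proof is
self-contained, and its only concentration input is Hoeffding's lemma. It yields
the original theorem with its exact constants and confidence level for every
loss with values in $[0,1]$. With at least three labeled tasks, it also reduces
both logarithmic terms.
\end{abstract}

\section{Introduction}

Personalized federated learning gives each client a model suited to its own data
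distribution. This is hard when most clients have no labels, since a model
cannot be evaluated on the client that will use it. The FLowDUP method of
\citet{zsl} therefore learns, with the help of the labeled clients, a rule that
turns unlabeled data into a model. Its justification is a PAC-Bayesian theorem
that bounds the true risk of all clients by the training risk of the labeled
ones and two complexity terms.

The two terms account for two random choices: which samples each client holds,
and which clients have labels. The existing proof treats them by different
means. For the samples, it takes a union bound over a grid of Chernoff
parameters and then optimizes over the grid. For the clients, it invokes the
transductive theorem of \citet{begin}. Most of the difficulty lies in that
theorem, whose proof counts hypergeometric outcomes, estimates the resulting
sums with Stirling's formula, and applies Pinsker's inequality.

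\textbf{We show that both terms follow from the same elementary lemma.}
The reason is that a gap between two risks is at most one, so only a bounded
interval of Chernoff parameters is ever useful. On this interval, the standard
martingale estimate for sampling without replacement is within a factor $e$ of
the estimate one would like to have. Integrating over the interval moves this
factor into the logarithm, and it also removes the need for a grid.

The paper makes three contributions.
\begin{itemize}
\item We give a short proof of the bound of \citet{zsl} that quotes no
PAC-Bayesian theorem and no inequality for sampling without replacement.
\item We recover their general theorem, with the printed constants, and its
Gaussian form for FLowDUP.
\item We obtain smaller logarithmic terms whenever at least three clients are
labeled, and a bound that remains defined when only one is.
\end{itemize}

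\section{Background}\label{sec:background}

\paragraph{Notation}
There are $n$ tasks (clients) with distributions $D_1,\dots,D_n$ on
$\mathcal X\times\mathcal Y$. Task $i$ has a dataset
$S_i=(x_{ij},y_{ij})_{j=1}^m\sim D_i^m$ with inputs $X_i=(x_{ij})_{j=1}^m$, and
the datasets are independent. Labels are revealed for the tasks in a set
$L\subseteq[n]=\{1,\dots,n\}$, drawn uniformly among the sets of size $n_L$ and
independently of the data. We put
\[
U=[n]\setminus L,\qquad \nu=n_L\Big(1-\frac{n_L}{n}\Big).
\]
For a model $f\in\F$ and a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$, let
\[
r_i(f)=\E_{(x,y)\sim D_i}\ell(y,f(x)),\qquad
\hat r_i(f)=\frac1m\sum_{j=1}^m\ell(y_{ij},f(x_{ij})).
\]
We write $\M(W)$ for the probability distributions on $W$. Logarithms are
natural, all maps are assumed jointly measurable, and all confidence parameters
lie in $(0,1)$.

\paragraph{Transductive multi-task learning}
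An algorithm $A\in\A$ maps an unlabeled dataset $X$ to a distribution
$A(X)\in\M(\F)$. A \emph{meta-posterior} $\rho\in\M(\A)$ has true risk and
training risk
\begin{equation}\label{eq:risks}
\er(\rho)=\E_{A\sim\rho}\frac1n\sum_{i=1}^n\E_{f\sim A(X_i)}r_i(f),\qquad
\her(\rho)=\E_{A\sim\rho}\frac1{n_L}\sum_{i\in L}\E_{f\sim A(X_i)}\hat r_i(f).
\end{equation}
A \emph{meta-prior} $\pi\in\M(\A)$ and a \emph{hyper-prior} $\p\in\M(\M(\F))$
are fixed before any sampling. Given a \emph{hyper-posterior} map
$\q:\A\to\M(\M(\F))$, the complexity of $A$ is
\[
C(A,\q,\p)=\KL(\q(A)\|\p)+\E_{P\sim\q(A)}\sum_{i=1}^n\KL(A(X_i)\|P).
\]

\paragraph{Standard tools}
Besides the inequalities of Markov and Jensen and the chain rule for $\KL$, we
use two textbook facts. \emph{Hoeffding's lemma} \citep{hoeffding} says that a
centered variable $V$ with values in an interval of length $b$ satisfies
$\E e^{\lambda V}\le e^{\lambda^2b^2/8}$ for all real $\lambda$. The
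\emph{change of measure inequality} \citep{dv} says that, for bounded $\phi$,
\begin{equation}\label{eq:dv}
\E_{w\sim\prior}e^{\phi(w)}\ \ge\
\exp\Big(\E_{w\sim\post}\phi(w)-\KL(\post\|\prior)\Big).
\end{equation}
It is Jensen's inequality applied to
$\mathbb E_{\post}\exp(\phi-\log\frac{d\post}{d\prior})$.

\section{Theory}\label{sec:theory}

We first state the bound in the form that our argument produces. All proofs are
in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $1\le n_L<n$. With probability at least $1-\delta_1-\delta_2$ over the
datasets and $L$, all $\rho$ and all $\q$ satisfy
\begin{equation}\label{eq:main}
\er(\rho)\le\her(\rho)
+\sqrt{\Big(1-\frac{n_L}{n}\Big)\frac{\KL(\rho\|\pi)+c_1}{2n_L}}
+\E_{A\sim\rho}\sqrt{\frac{C(A,\q,\p)+c_2}{2mn}},
\end{equation}
where $c_1=\log(3\sqrt\nu/\delta_1)$ and $c_2=\log(2\sqrt{mn}/\delta_2)$.
For $n_L=n$ the first square root is read as zero, and the probability is at
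least $1-\delta_2$.
\end{theorem}

The two theorems of \citet{zsl} follow. The first is their general result,
Theorem~A.1 in their numbering.

\begin{corollary}\label{cor:general}
Let $2\le n_L\le n$. With probability at least $1-\delta$, inequality
\eqref{eq:main} holds for all $\rho$ and $\q$ with
\begin{equation}\label{eq:constants}
c_1=\log\frac{t(n_L,n)}{\delta},\qquad
c_2=\log\frac{8mn}{\delta}+1,\qquad
\text{where } t(n_L,n)=3\log(n_L)\sqrt\nu .
\end{equation}
\end{corollary}

The condition $n_L\ge2$ excludes nothing, because $t(1,n)=0$ leaves their bound
undefined at $n_L=1$.

The second is their Theorem~4.1. Here models are indexed by $v\in\mathbb R^k$,
and $h(X;\psi_h)\in\mathbb R^k$ is a hypernetwork with parameters $\psi_h$. Fix
$\alpha_h,\alpha_\theta,\alpha_r>0$. Parameters $\psi_h'$ define the algorithm
that gives client $i$ the posterior
$Q_i=\N(h(X_i;\psi_h'),\alpha_\theta\Id)$. The risks are those of
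\eqref{eq:risks}, so they average over $Q_i$, as in the original proof.
Appendix~\ref{app:stochastic} shows that this average cannot be omitted.

\begin{corollary}\label{cor:gauss}
Let $2\le n_L\le n$ and take $c_1,c_2$ from \eqref{eq:constants}. With
probability at least $1-\delta$, for all $(\psi_h,\psi_r)$, the meta-posterior
$\rho_h=\N(\psi_h,\alpha_h\Id)$ satisfies
\begin{align*}
\er(\rho_h)\le\her(\rho_h)
&+\sqrt{\Big(1-\frac{n_L}{n}\Big)
        \frac{\frac1{2\alpha_h}\|\psi_h\|^2+c_1}{2n_L}}\\
&+\E_{\psi_h'\sim\rho_h}\sqrt{\frac{
  \frac1{2\alpha_\theta}\sum_{i=1}^n
  \mathbb E_{\psi_r'}\|h(X_i;\psi_h')-\psi_r'\|^2
  +\frac1{2\alpha_r}\|\psi_r\|^2+c_2}{2mn}},
\end{align*}
where $\psi_r'\sim\N(\psi_r,\alpha_r\Id)$. The same holds for every $n_L\ge1$
with the constants and the confidence level of Theorem~\ref{thm:main}.
\end{corollary}

\paragraph{Discussion.}
Each square root in \eqref{eq:main} controls a random gap $G\in[-1,1]$. The only
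property of $G$ that we need is
\begin{equation}\label{eq:moment}
\E\, e^{4NzG-2Nz^2}\le e^{\gamma z^2}\qquad\text{for all }z\in[0,1],
\end{equation}
where $N$ is an effective sample size and $\gamma\in[0,1]$. The gap between true
and empirical risk satisfies this with $N=mn$ and $\gamma=0$. The gap between
unlabeled and labeled tasks satisfies it with $N=\nu$ and $\gamma\le1$.

In the second case $\gamma=0$ is impossible. If half of the tasks have loss $0$
and half have loss $1$, the gap has variance $\frac{n}{n-1}\cdot\frac1{4\nu}$,
whereas $\gamma=0$ would force a variance of at most $\frac1{4\nu}$. Optimizing
the Chernoff parameter in the usual way thus puts an extra factor
$1+\gamma/(2\nu)$ in front of $\KL(\rho\|\pi)$, and the theorem is missed. We
instead integrate \eqref{eq:moment} over $z\in[0,1]$. The exponent on the left
peaks at $z=G$ with value $2NG^2$, which is exactly the coefficient required,
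and the right side integrates to less than $3/2$.

The original proof needs a union bound over $4mn$ parameters, an optimization
over that grid, and all of the theorem of \citet{begin}. In ours, their place is
taken by this integral and one telescoping sum. Two details of the original are
settled along the way. First, the imported theorem is stated for the zero-one
loss and under restrictions on the sizes of the labeled and unlabeled sets; we
need neither assumption. Second, the printed proof spends $\delta/2$ on one half
and $\delta$ on the other, while Corollary~\ref{cor:general} has total failure
probability $\delta$, as claimed there.

\section{Related work}

\paragraph{Multi-task bounds}
PAC-Bayesian analysis with hyper-posteriors goes back to \citet{pentina}, and
distributions over algorithms were introduced by \citet{zbl}. From the latter
and from \citet{zsl} we keep the intermediate risk and the joint prior and
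posterior over $(P,f_1,\dots,f_n)$. The constant $2\sqrt{mn}$ is also known:
\citet{zgl} obtain it by a convex comparison with the binomial distribution and
the estimate of \citet{maurer}. Our derivation uses neither step.

\paragraph{Transductive bounds}
Explicit PAC-Bayesian bounds for transduction were given by \citet{derbeko}, who
already used the inequality of \citet{serfling}, and were improved by
\citet{begin}. Closest to our treatment of the labeled set is the work of
\citet{tang}, who handle bounded losses with a martingale. Their martingale
estimate puts a factor slightly larger than one in front of the information
term, whereas \eqref{eq:main} requires the factor one. Our
Lemma~\ref{lem:split} is not new. It is Serfling's estimate in the symmetric
form of \citet[Propositions~2.2 and~2.3]{bardenet}, and we include its short
proof. The same martingale was recently used by \citet{lee} for weighted sums of
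exchangeable variables.

\paragraph{Mixtures}
Integrating over the Chernoff parameter is the method of mixtures
\citep{robbins}. It has been applied in PAC-Bayesian theory by
\citet{balsubramani}, \citet{kuzborskij} and \citet{chugg}. What we add is the
observation that a uniform mixture over the range of the gap absorbs the excess
in Serfling's estimate. This gives the exact finite-population factor and
removes the factor $\log n_L$ from $t(n_L,n)$.

\section{Conclusion}

We derived the transductive multi-task bound behind FLowDUP by applying one
lemma twice, once to the samples and once to the choice of labeled tasks. The
argument uses only the range of the loss, and this is also its limit. It gives
square-root bounds such as \eqref{eq:main}, but not the relative-entropy bounds
of \citet{maurer} and \citet{begin}, which are tighter when the training risk is
close to zero.

\appendix

\section{Proofs for transductive multi-task learning}\label{app:proofs}

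\paragraph{The integral}
The following lemma supplies both square roots in \eqref{eq:main}.

\begin{lemma}\label{lem:integral}
Let $N\ge\frac12$ and $\gamma\in[0,1]$. Let $G(w)\in[-1,1]$, $w\in W$, be random
variables that each satisfy \eqref{eq:moment}, and fix $\prior\in\M(W)$. With
probability at least $1-\delta$, every $\post\in\M(W)$ satisfies
\[
\E_{w\sim\post}G(w)\le
\sqrt{\frac{\KL(\post\|\prior)+\log\big((2+\gamma)\sqrt N/\delta\big)}{2N}}.
\]
\end{lemma}

\begin{proof}
Put $Z(z)=\mathbb E_{w\sim\prior}\,e^{4NzG(w)-2Nz^2}$. By \eqref{eq:moment},
\[
\E\int_0^1Z(z)\,dz\le\int_0^1e^{\gamma z^2}dz\le1+\frac\gamma2,
\]
since the middle term is convex in $\gamma$ and equals $1$ at $\gamma=0$ and
$1.46\ldots$ at $\gamma=1$. By Markov's inequality,
$\int_0^1Z\le(2+\gamma)/(2\delta)$ with probability at least $1-\delta$. This
event does not involve $\post$.

On this event, take any $\post$ and write $g=\mathbb E_{w\sim\post}G(w)$ and
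$K=\KL(\post\|\prior)$. We may assume $g\in[0,1]$ and $K<\infty$. Applying
\eqref{eq:dv} and completing the square gives
\begin{equation}\label{eq:square}
Z(z)\ge e^{2Ng^2-K}\,e^{-2N(z-g)^2}.
\end{equation}
The last factor decreases with $|z-g|$, so its integral over $[0,1]$ is smallest
when $g$ is an endpoint. Using $2N\ge1$ and then Jensen's inequality,
\[
\int_0^1e^{-2N(z-g)^2}dz\ \ge\ \int_0^1e^{-2Nz^2}dz
\ \ge\ \frac1{\sqrt{2N}}\int_0^1e^{-u^2}du
\ \ge\ \frac{e^{-1/3}}{\sqrt{2N}}\ \ge\ \frac1{2\sqrt N}.
\]
Integrating \eqref{eq:square} therefore gives
$e^{2Ng^2-K}\le(2+\gamma)\sqrt N/\delta$, which is the claim.
\end{proof}

\paragraph{The random split}
For numbers $a_1,\dots,a_n$ and a nonempty set $J\subseteq[n]$, let $\bar a_J$
be the mean of $(a_i)_{i\in J}$.

\begin{lemma}[\citealp{serfling,bardenet}]\label{lem:split}
Let $1\le n_L<n$ and fix $a_1,\dots,a_n\in[0,1]$. Then $G=\bar a_U-\bar a_L$
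satisfies \eqref{eq:moment} with $N=\nu$ and
$\gamma=2\min\{n_L,n-n_L\}/n\le1$.
\end{lemma}

\begin{proof}
Let $s=\max\{n_L,n-n_L\}$. Generate the larger of $L$ and $U$ (say $L$ in case
of a tie) by deleting one uniformly random element at a time,
$[n]=J_n\supset J_{n-1}\supset\dots\supset J_s$. Then
$\nu G=\pm s(\bar a_{J_s}-\bar a_{J_n})$ with a nonrandom sign. If $i$ is the
element deleted from $J_{j+1}$, then
\[
\bar a_{J_j}-\bar a_{J_{j+1}}=\frac{\bar a_{J_{j+1}}-a_i}{j}.
\]
Given the earlier deletions, this increment is centered and lies in an interval
of length $1/j$. Apply Hoeffding's lemma to each increment in turn, and use
$\frac sj\le\frac{s+1}{j+1}$ for $j\ge s$:
\[
\log\E e^{4\nu zG}\le2z^2\sum_{j=s}^{n-1}\frac{s^2}{j^2}
\le2z^2\sum_{j=s}^{n-1}\frac{s(s+1)}{j(j+1)}
=2z^2\,\frac{(s+1)(n-s)}{n}=(2\nu+\gamma)z^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
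Let $a_i(A)=\mathbb E_{f\sim A(X_i)}\hat r_i(f)\in[0,1]$, and let
$\ter(\rho)=\mathbb E_{A\sim\rho}\,\bar a_{[n]}(A)$ be the training risk that we
would observe if all labels were revealed.

\emph{Samples.} For $w=(P,f_1,\dots,f_n)$ let
$G(w)=\frac1n\sum_i(r_i(f_i)-\hat r_i(f_i))$. This is a mean of $mn$ independent
centered variables, each in an interval of length one. By Hoeffding's lemma it
satisfies \eqref{eq:moment} with $N=mn$ and $\gamma=0$. Let $\prior$ draw
$P\sim\p$ and then independent $f_i\sim P$. Let $\post_A$ draw $P\sim\q(A)$ and
$f_i\sim A(X_i)$, all independently. The chain rule gives
$\KL(\post_A\|\prior)=C(A,\q,\p)$. With probability at least $1-\delta_2$,
Lemma~\ref{lem:integral} applies to all these posteriors at once, and averaging
over $A\sim\rho$ gives, for all $\rho$ and $\q$,
\begin{equation}\label{eq:samples}
\er(\rho)-\ter(\rho)=\E_{A\sim\rho}\,\E_{w\sim\post_A}G(w)
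\le\E_{A\sim\rho}\sqrt{\frac{C(A,\q,\p)+c_2}{2mn}}.
\end{equation}

\emph{Tasks.} If $n_L=n$, then $\ter=\her$ and we are done. Otherwise
$\nu\ge\frac12$. Condition on $S_1,\dots,S_n$, which fixes every $a_i(A)$ and
leaves $L$ uniform. By Lemma~\ref{lem:split}, we may apply
Lemma~\ref{lem:integral} to $G(A)=\bar a_U(A)-\bar a_L(A)$ with prior $\pi$,
$N=\nu$ and $\gamma\le1$. With probability at least $1-\delta_1$, for all $\rho$,
\begin{equation}\label{eq:tasks}
\ter(\rho)-\her(\rho)=\Big(1-\frac{n_L}n\Big)\E_{A\sim\rho}G(A)
\le\Big(1-\frac{n_L}n\Big)\sqrt{\frac{\KL(\rho\|\pi)+c_1}{2\nu}}.
\end{equation}
The probability bound holds for every value of the datasets, hence also
unconditionally. Adding \eqref{eq:samples} and \eqref{eq:tasks} and substituting
$\nu=n_L(1-n_L/n)$ gives \eqref{eq:main}.
\end{proof}

\paragraph{The original statements}
It remains to match the printed constants and to insert Gaussians.

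\begin{proof}[Proof of Corollary~\ref{cor:general}]
For $n_L=n$, take $\delta_2=\delta$. Otherwise $n\ge3$, and we take
$\delta_1=0.94\,\delta$ and $\delta_2=0.06\,\delta$. Write $t=t(n_L,n)$. Since
$0.24\,e\sqrt3>1$, we have $2\sqrt{mn}/\delta_2\le8e\,mn/\delta$. Since
$0.94\log3>1$, we have $3\sqrt\nu/\delta_1\le t/\delta$ whenever $n_L\ge3$. In
that case Theorem~\ref{thm:main} gives the claim.

For $n_L=2$, keep \eqref{eq:samples}, and in the proof of \eqref{eq:tasks}
replace the integral by the single point $z=\frac23$. With $\gamma$ from
Lemma~\ref{lem:split}, Markov's inequality gives
$Z(\frac23)\le e^{4\gamma/9}/\delta_1$ with probability at least $1-\delta_1$.
On this event,
\[
2\nu g^2\le K+\log(M/\delta_1),\qquad\text{where }M=e^{(2\nu+4\gamma)/9}.
\]
This follows from \eqref{eq:square} if $g\in[\frac13,1]$, and from
$2\nu g^2\le2\nu/9$ if $g\in[0,\frac13]$. So it suffices that $M\le0.94\,t$.
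If $n=3$, then $\nu=\gamma=\frac23$ and $M=e^{4/9}<1.57<0.94\,t$. If $n\ge4$,
then $\nu=2-\frac4n\ge1$ and $\gamma=\frac4n$, so
$M\le e^{2/3}<1.95<0.94\cdot3\log2\le0.94\,t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Index algorithms by $\psi_h'$, and index the priors
$P=\N(\psi_r',\alpha_\theta\Id)$ by their means $\psi_r'$. In
Corollary~\ref{cor:general} or Theorem~\ref{thm:main}, choose
$\pi=\N(0,\alpha_h\Id)$, $\p=\N(0,\alpha_r\Id)$, $\rho=\rho_h$, and
$\q(A)=\N(\psi_r,\alpha_r\Id)$ for every $A$. Evaluating each divergence by
$\KL(\N(b,\alpha\Id)\|\N(b',\alpha\Id))=\|b-b'\|^2/(2\alpha)$ gives the claim.
\end{proof}

\section{The role of stochastic models}\label{app:stochastic}

\citet{zsl} define the posteriors $Q_i$ and use them in their proof, but the
risks displayed before their Theorem~4.1 show only the mean $h(X_i;\psi_h')$.
Those displays must be read as averages over $Q_i$, because the bound is false
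for the mean models.

To see this, let $x$ be uniform on $\{1,\dots,2m\}$ and $y=0$ for every task,
with the zero-one loss. Take $k=1$ and
$h(X;\psi_h)=\frac1m\sum_{j=1}^m(m+1)^{-x_j}\in[0,1]$. The base-$(m+1)$ digits
of $m\,h(X;\psi_h)$ are the multiplicities of the inputs in $X$. We can
therefore define $f(x;v)=0$ if $v$ encodes a dataset containing $x$, and
$f(x;v)=1$ otherwise. Every mean model then has training risk $0$ and true risk
at least $\frac12$. With $\alpha_h=\alpha_\theta=\alpha_r=1$ and
$\psi_h=\psi_r=0$, however, the two complexity terms sum to at most
\[
\sqrt{\frac{c_1}{2n_L}}+\sqrt{\frac{n+c_2}{2mn}},
\]
which tends to zero as $m=n=2n_L\to\infty$ for any logarithmic $c_1$ and $c_2$.

\end{document}
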